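\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{tikz}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\valid}{\textsc{valid}}
\newcommand{\invalid}{\textsc{invalid}}
\newcommand{\PIBT}{\mathsf{PIBT}}
\newcommand{\Neigh}{\operatorname{Neigh}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diam}{\operatorname{diam}}

\title{A Short Proof of Reachability for\\Priority Inheritance with Backtracking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Priority Inheritance with Backtracking (PIBT) routes a set $A$ of agents on a graph $G$, one timestep at a time. Its main guarantee is the reachability theorem of Okumura, Machida, D\'efago, and Tamura: if $G$ is strongly connected and every arc lies on a simple directed cycle of length at least three, then the agents never collide, and each visits its goal within $\diam(G)\cdot|A|$ timesteps.

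This note gives a simpler, self-contained proof, for the same algorithm and with the same hypothesis and bound. The difficult step is that the agent of highest priority always obtains its first choice. The original proof uses an induction over recursive calls and then traces failures from agent to agent to reach a contradiction. We instead pick a single node of the cycle and ask whether anyone requests it. Either answer gives the conclusion. A second argument with two cases proves the absence of collisions, which the original proof leaves implicit.
\end{abstract}

\section{Introduction}
Robots that share a floor have to reach their destinations without running into each other. \emph{Multi-Agent Path Finding (MAPF)}~\cite{stern} models this task on a graph. \emph{Priority Inheritance with Backtracking (PIBT)}, due to Okumura, Machida, D\'efago, and Tamura~\cite{pibt,pibt-conf}, is a fast MAPF algorithm that also serves as a component of other solvers~\cite{lacam}. An agent that wants an occupied node asks the occupant to move. The occupant does the same recursively, and a refusal sends the caller to its next choice.

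The main theorem on PIBT~\cite[Theorem~1]{pibt} is \emph{reachability}. On a strongly connected graph $G$ in which every arc lies on a simple cycle of length at least three, the paths are conflict-free, and each agent of the team $A$ visits its goal by timestep $\diam(G)\cdot|A|$. The visits need not be simultaneous.

We reprove this theorem in full. The graph may be directed, every node may be occupied, and ties between candidate nodes may be broken in any way. The proof starts from the pseudocode and invokes no external result. There are two contributions:
\begin{enumerate}
\item A direct proof that the agent of highest priority obtains its first choice when that move lies on such a cycle (Lemma~\ref{lem:progress}). It inspects one arc of the cycle.
\item A direct proof that a timestep of PIBT creates no conflict, on any graph (Lemma~\ref{lem:safe}). It inspects the last assignments made by two agents.
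\end{enumerate}

Section~\ref{sec:related} discusses earlier arguments, and Section~\ref{sec:def} fixes the model. Section~\ref{sec:pibt} states the algorithm, proves the theorem, and carries the proof over to the variant without rotations. Section~\ref{sec:conclusion} concludes.

\paragraph{Difference from the Original Proof}
The proof of~\cite[Lemma~1]{pibt} has three stages. An induction over nested calls shows that an agent next to a free node succeeds. A proof by contradiction then spreads an assumed failure to the neighboring agents, to their neighbors, and so on. Finally, a free node is exhibited on the cycle, with a separate observation for a fully occupied cycle. Checking these stages requires following the reservations as they change, because a neighbor may already have been called from elsewhere, and a free node has to be still unreserved when it is needed.

Lemma~\ref{lem:progress} replaces the three stages by one dichotomy about one node. It does not need to know which calls fail, who holds any other node, or whether the cycle has a vacancy. The last step, from this lemma to the bound $\diam(G)\cdot|A|$, was already short, and we follow~\cite{pibt} there.

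\section{Related Work}
\label{sec:related}

\subsection{Reachability of PIBT and Its Variants}
The later proofs of reachability that we know concern variants of PIBT. Those for windowed planning~\cite{winpibt} and for graphs with bridges~\cite{fujitani,agarwal} build on the original guarantee. Yukhnevich and Andreychuk~\cite{epibt} and Sanjay and Li~\cite{push} adapt it to plans of several actions. The latter argument follows failed pushes from one agent of the cycle to the next.

The closest work in spirit is that of Okumura, Tamura, and D\'efago~\cite{causal}. They observe that one timestep of PIBT behaves as a depth-first search that ends at the first valid outcome. By analyzing a forest of parents and children, they prove reachability for an asynchronous variant on biconnected graphs with at least one unoccupied node. Proofs of conflict-freedom have also been given for several relatives of PIBT~\cite{winpibt,suzuki,push}.

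\subsection{Borrowed Ideas}
The fact that a valid outcome travels up the whole recursion, labeled $(\star)$ below, appears in~\cite{pibt,causal}. Looking at the place where a path leaves the set of visited nodes is a standard device for graph search; see the proof of the white-path theorem in~\cite{clrs}. Our simplification comes from applying this device directly to the set of called agents, so that no correspondence with depth-first search has to be established.

\section{Problem Definition}
\label{sec:def}

\subsection{Multi-Agent Path Finding (MAPF)}
We use the model of~\cite{pibt}. Let $G=(V,E)$ be a finite, simple, strongly connected directed graph. An undirected edge counts as two opposite arcs. Let $\Neigh(v)$ be the set of out-neighbors of $v$. The agents $A=\{a_1,\dots,a_n\}$ have distinct starts $s_i\in V$ and distinct goals $g_i\in V$.

A path of $a_i$ is a sequence of nodes with $\pi_i[0]=s_i$ and $\pi_i[t+1]\in\Neigh(\pi_i[t])\cup\{\pi_i[t]\}$. Two agents $a_i\neq a_k$ have a \emph{vertex conflict} if $\pi_i[t]=\pi_k[t]$. They have a \emph{swap conflict} if $\pi_i[t+1]=\pi_k[t]$ and $\pi_k[t+1]=\pi_i[t]$. Paths in which neither occurs are \emph{conflict-free}.

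\subsection{Other Notations}
The length of a shortest directed path from $u$ to $v$ is $\dist(u,v)$, and its maximum over all pairs is $\diam(G)$.

We say that $G$ satisfies the \emph{cycle condition} if every arc lies on a simple directed cycle of length at least three. This is the hypothesis of~\cite[Theorem~1]{pibt}: the direction of the cycle is specified in~\cite[Lemma~1]{pibt}, and its length in~\cite{pibt-conf}. Length two has to be excluded, since two agents on a two-node graph cannot trade places. For undirected graphs, the condition says that there is no bridge.

\section{Priority Inheritance with Backtracking (PIBT)}
\label{sec:pibt}

\subsection{Algorithm}
Algorithm~\ref{alg:pibt} is~\cite[Algorithm~1]{pibt}, with timesteps counted from $0$ and with $x_i$ and $y_i$ standing for the current and next locations of $a_i$. We impose no time limit on the run.

\begin{algorithm}[ht]
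\caption{PIBT~\cite{pibt}}
\label{alg:pibt}
\begin{algorithmic}[1]
\State $\pi_i[0]\gets s_i$ and $p_i\gets\epsilon_i$ for all $i$, where the $\epsilon_i\in[0,1)$ are distinct
\For{$t=0,1,2,\dots$}
  \State $x_i\gets\pi_i[t]$ and $y_i\gets\bot$ for all $i$
  \State $p_i\gets(\epsilon_i$ if $x_i=g_i$, otherwise $p_i+1)$ for all $i$ \label{l:priority}
  \For{$a_i\in A$ in decreasing order of $p_i$}
    \State \textbf{if} $y_i=\bot$ \textbf{then} $\PIBT(a_i,\bot)$
  \EndFor
  \State $\pi_i[t+1]\gets y_i$ for all $i$
\EndFor
\Statex
\Procedure{PIBT}{$a_i,a_j$}
  \For{$v\in\Neigh(x_i)\cup\{x_i\}$ in increasing order of $\dist(v,g_i)$} \Comment{any tie-break}
    \State \textbf{if} $y_k=v$ for some $k$ \textbf{then continue} \Comment{vertex test}
    \State \textbf{if} $a_j\neq\bot$ and $x_j=v$ \textbf{then continue} \Comment{swap test}
    \State $y_i\gets v$ \label{l:request} \Comment{request}
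    \If{$x_k=v$ and $y_k=\bot$ for some $k$}
      \State \textbf{if} $\PIBT(a_k,a_i)$ returns \invalid{} \textbf{then continue}
    \EndIf
    \State \Return \valid
  \EndFor
  \State $y_i\gets x_i$ \label{l:fallback} \Comment{fallback}
  \State \Return \invalid
\EndProcedure
\end{algorithmic}
\end{algorithm}

In $\PIBT(a_i,a_j)$, we say that $a_i$ is \emph{called} and that $a_j$ is its \emph{caller}. A \emph{write} of $a_i$ is an assignment to $y_i$ inside this call. It is either a \emph{request} [Line~\ref{l:request}] for a node that has just passed the vertex test and the swap test, or the \emph{fallback} [Line~\ref{l:fallback}].

An agent $a_i$ is called only while $y_i=\bot$, and it writes before it calls anyone or returns. Hence every agent is called exactly once per timestep, and the timestep ends with $y_i\in\Neigh(x_i)\cup\{x_i\}$. Since a caller that receives \valid{} returns \valid{} immediately, we also have:
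\begin{itemize}
\item[$(\star)$] \emph{Once a call returns \valid, all calls in progress return \valid{} without writing again.}
\end{itemize}

\subsection{Theoretical Analysis}
Both lemmas concern a single timestep in which the locations $x_i$ are distinct.

\subsubsection{Conflict-Freedom}

\begin{lemma}
\label{lem:safe}
The moves chosen in the timestep create no vertex conflict and no swap conflict.
\end{lemma}

\begin{proof}
Take two agents, named so that the last write of $a_k$ precedes the last write of $a_i$. Let $y_k$ and $y_i$ denote the final values.

\emph{Case 1: $y_k\neq x_i$.} The two agents do not swap. Also $y_i\neq y_k$, because $y_i$ either passed the vertex test or is the fallback $x_i$.

\emph{Case 2: $y_k=x_i$.} The last write of $a_k$ is a request for $x_i$. Had $a_i$ been called before it, $a_k$ would return \valid{} at once, and by $(\star)$ there would be no later write of $a_i$. So $a_k$ calls $a_i$, and the answer is \valid{} because $a_k$ does not write again. Thus $y_i$ passed both tests with $a_k$ as the caller, which gives $y_i\neq y_k$ and $y_i\neq x_k$.
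\end{proof}

\subsubsection{Reachability}

\begin{lemma}
\label{lem:progress}
Let the agent of highest priority be at $u$, and let $v_1$ be its first candidate. If there is a simple directed cycle $u,v_1,v_2,\dots,v_m=u$ with $m\ge3$, then this agent moves to $v_1$.
\end{lemma}

\begin{proof}
The agent acts first, so it requests $v_1$. If $v_1$ is unoccupied, we are done. Otherwise it calls the occupant. Consider this call together with all calls nested in it, and let $S$ be the set of locations $x_i$ of the agents so called. By $(\star)$, it suffices that one of these agents returns \valid.

Since $v_1\in S$ and $v_m=u\notin S$, there is an index $\ell$ with $v_\ell\in S$ and $w:=v_{\ell+1}\notin S$ (Fig.~\ref{fig:exit}).

\emph{Case 1: one of these agents writes $w$.} As $w\notin S$, this write is not a fallback and leads to no call. So that agent returns \valid.

\emph{Case 2: none of them writes $w$.} Then the agent at $v_\ell$ cannot reject $w$ by the vertex test. Nor can it by the swap test: its caller is located in $S$ if $\ell>1$, and at $u\neq v_2=w$ if $\ell=1$. As it does not write $w$, it leaves its loop before reaching $w$, and so returns \valid.
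\end{proof}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[>=stealth,
  vtx/.style={circle,draw,fill=white,minimum size=7mm,inner sep=0pt}]
  \fill[black!12,rounded corners] (1.3,-0.55) rectangle (5.2,0.9);
  \node at (3.25,0.55) {$S$};
  \node[vtx] (u) at (0,0) {$u$};
  \node[vtx] (a) at (2,0) {$v_1$};
  \node[vtx] (b) at (4.5,0) {$v_\ell$};
  \node[vtx] (w) at (6.5,0) {$w$};
  \draw[->] (u) -- (a);
  \draw[->,dashed] (a) -- (b);
  \draw[->,very thick] (b) -- (w);
  \draw[->,dashed] (w) to[out=-130,in=-50,looseness=0.8] (u);
\end{tikzpicture}
\caption{\textbf{The arc used in Lemma~\ref{lem:progress}.} The cycle has to leave $S$ in order to return to $u$. The node $w$ may be unoccupied, occupied, or $u$ itself; the proof does not distinguish these situations.}
\label{fig:exit}
\end{figure}

\begin{theorem}[{Reachability~\cite[Theorem~1]{pibt}}]
\label{thm:main}
For every MAPF instance on a strongly connected graph $G$ that satisfies the cycle condition, Algorithm~\ref{alg:pibt} produces conflict-free paths with $\pi_i[0]=s_i$. For every agent $a_i$, there is a timestep $t\le\diam(G)\cdot|A|$ with $\pi_i[t]=g_i$.
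\end{theorem}

\begin{proof}
The starts are distinct, so Lemma~\ref{lem:safe} applies to each timestep in turn, and the paths are conflict-free.

Number the agents so that $\epsilon_1>\dots>\epsilon_n$. Say that $a_i$ is \emph{pending} at timestep $t$ if none of $\pi_i[0],\dots,\pi_i[t]$ equals $g_i$. After Line~\ref{l:priority}, a pending agent $a_i$ has priority $t+1+\epsilon_i$. Every agent that is not pending has been reset at least once and has priority below $t+1$. So the pending agent of smallest index has the highest priority. Its first candidate is a neighbor one step closer to its goal, and by Lemma~\ref{lem:progress} it moves there.

Hence, once none of $a_1,\dots,a_{i-1}$ is pending, $a_i$ ceases to be pending within $\diam(G)$ further timesteps. It follows that $a_i$ visits $g_i$ by timestep $i\cdot\diam(G)\le\diam(G)\cdot|A|$.
\end{proof}

\subsection{Without Rotations}
The proof of the main theorem is complete. The same argument also gives its rotation-free counterpart. A \emph{rotation} is a cyclic sequence of at least three agents in which the value $y_i$ of each is the current location of the next. The variant PIBT$^{\otimes}$ of~\cite{pibt} adds a third test, which rejects a candidate if requesting it would complete a rotation. We call a strongly connected graph \emph{biconnected} if it remains strongly connected after the removal of any one node.

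\begin{theorem}[{\cite[Theorem~4]{pibt}}]
If $G$ is biconnected and $|A|<|V|$, then PIBT$^{\otimes}$ produces conflict-free paths without rotations, and every agent visits its goal by timestep $\diam(G)\cdot|A|$.
\end{theorem}

\begin{proof}
No rotation occurs, since the last request forming it would have been rejected. The extra test affects neither $(\star)$ nor the proof of Lemma~\ref{lem:safe}.

In the proof of Lemma~\ref{lem:progress}, let $v_1,\dots,v_m$ instead be a simple path in $G-u$ that ends at an unoccupied node. If $v_1$ is occupied, we again have $v_m\notin S$ and $v_2\neq u$. The third test cannot reject $w$: since $w\notin S\cup\{u\}$, an agent $a_k$ located at $w$ still has $y_k=\bot$. So the agent of highest priority moves to $v_1$, and the proof of Theorem~\ref{thm:main} applies.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}
Under the cycle condition, reachability of PIBT follows from the priority rule and two local checks: (1)~of any two agents, the one that writes last avoids a conflict with the other, and (2)~an arc on which the cycle leaves the set of called agents forces a valid outcome. Neither check needs an invariant of the recursion, and neither depends on how candidates are ranked. Both lemmas therefore remain available when the ranking of candidates is replaced by another one.

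\end{document}
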